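\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\src}{\operatorname{s}}
\newcommand{\tgt}{\operatorname{t}}

\begin{document}
\title{Limits to stochastic classifiers from idle traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise and dissipation restrict how many classification tasks one Markov jump
device can be tuned to perform. Aslyamov and Esposito derived this restriction
from exact dynamical fluctuation-response relations. We give a short proof that
does without those relations. Adding the same flux to both directions of a
transition changes no probability and no net current. Once this idle traffic is
subtracted from a change of the controls, the thermodynamic bound becomes an
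instance of the Cram\'er--Rao inequality, which we also derive. The proof keeps
the original constants and covers mixed kinetic and thermodynamic controls,
time-dependent rates, arbitrary preparations, and the correction for initial
variability. A two-state switch displays the loss in each inequality used.
\end{abstract}

\maketitle

\textit{Introduction---}A noisy device is more useful when its function can be
changed after it is built. Networks of fluctuating magnets are programmed through
their couplings~\cite{borders}, and metabolic classifiers through their enzyme
levels~\cite{pandi}. Stochastic thermodynamics constrains both the decision
boundaries~\cite{floyd} and the error rates~\cite{hasegawa} of such devices.
Aslyamov and Esposito~\cite{source} recently bounded the number of tasks that
retuning can reach. Their proof joins a volume count in control space to a bound
on the response of the mean output. The count is elementary, so the difficulty
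lies in the response bound.

Dissipation bounds of this kind first appeared for steady
states~\cite{ptaszynski,staticfrr}. The version needed here allows driving and
relaxation, and it discounts the noise of the preparation.
References~\cite{source,dfrr} reach it by introducing the solution of a backward
equation and expressing both the variance and the response exactly through that
solution. Vu \emph{et al.}~\cite{vu} obtain the two identities from the backward
equation and a martingale isometry, and they identify the cost of a perturbation
with that of a projected score.

A second line of work applies the Cram\'er--Rao inequality to
trajectories~\cite{hasegawavu,dechant,zheng}. In proofs of uncertainty relations,
entropy production enters through a tilt of the rates by the ratio of current to
traffic~\cite{koyuk,shiraishi,vo}. Closest to our argument, Kwon
\emph{et al.}~\cite{kwon} combined this inequality with the fact that the same
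ratio converts force responses into barrier responses. They start from a steady
state and use the total variance; their preprint finds the conversion by solving
the linearized master equation spectrally. The conversion was extended to driven
dynamics through the backward equation~\cite{dfrr}; see also
Ref.~\cite{yang}.

In this Letter, we prove the task bounds of Ref.~\cite{source} without evaluating
a response or the variance of the output. We use a family of rate changes under
which the solution of the master equation stays exactly the same. This invariance
reduces the thermodynamic bound to the Fisher bound, and the latter needs only
one derivative of the trajectory weight. The inequalities, the tilt, and the
volume count come from the works above. Our contribution is the shorter route
between them.

\textit{Tasks at a fixed margin---}We adopt the setting of Ref.~\cite{source}.
An input $\bm x$ is taken from a finite set $X$, and the controls $\bm\theta$
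from a convex set $\Theta\subset\mathbb R^{N_p}$ contained in a Euclidean ball of
radius $\Delta\theta$. A run of length $T$ returns an observable $\mathcal Q$
with mean $q(\bm\theta,\bm x)$. Given a threshold $\eta$ and a margin $\gamma>0$,
a labeling $y:X\to\{-1,+1\}$ is an \textit{attainable task} when a single
$\bm\theta\in\Theta$ gives
\begin{align}
 y(\bm x)\,[q(\bm\theta,\bm x)-\eta]\ge\gamma
 \qquad\text{for all }\bm x\in X .
 \label{eq:margin}
\end{align}
We write $N_{\rm tasks}$ for the number of these labelings.

\textit{Bounds for kinetic control---}All the results take the form of a
no-relabeling condition and a task count:
\begin{subequations}
\label{eq:main}
\begin{gather}
 \Delta\theta\,\Gamma<\gamma\quad\text{implies}\quad N_{\rm tasks}\le1,
 \label{eq:norelabel}\\
 N_{\rm tasks}\le
 \left\lfloor\Big(1+\frac{\Delta\theta\,\Gamma}{\gamma}\Big)^{N_p}\right\rfloor .
 \label{eq:count}
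\end{gather}
\end{subequations}
Suppose that the controls move only barriers and that $\mathcal Q$ is built from
states and net currents. Then one may take
\begin{align}
 \Gamma=U_B\sqrt{(\Var\mathcal Q)_{\max}\,\Sigma_{\max}/2}\,.
 \label{eq:kinetic}
\end{align}
Here $\Sigma$ is the entropy production, $U_B$ is the barrier sensitivity defined
below, and ``max'' always denotes a supremum over $\Theta\times X$. This choice
gives Eqs.~(6) and (7) of Ref.~\cite{source}. We first reduce
Eqs.~\eqref{eq:main} to a response bound, and then prove that bound for general
controls.

\textit{Packing argument---}This step is the one in Ref.~\cite{source}; see also
Ref.~\cite[Sec.~4.2]{vershynin}. Assume that
\begin{align}
 |\bm u\cdot\nabla_{\bm\theta}q|\le\Gamma<\infty
 \label{eq:goal}
\end{align}
on $\Theta\times X$ for all unit vectors $\bm u$. We may suppose
$N_{\rm tasks}\ge2$. Select one setting for each attainable task. Any two
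selected settings disagree on the label of some input $\bm x$, so the mean value
theorem gives
\begin{align}
 2\gamma\le|q(\bm\theta',\bm x)-q(\bm\theta,\bm x)|
 \le\Gamma\|\bm\theta'-\bm\theta\|_2\le2\Delta\theta\,\Gamma .
\end{align}
This proves Eq.~\eqref{eq:norelabel}. It also shows that open balls of radius
$r=\gamma/\Gamma$ about the selected settings do not overlap. They lie in a ball
of radius $\Delta\theta+r$, whence
$N_{\rm tasks}r^{N_p}\le(\Delta\theta+r)^{N_p}$. This is Eq.~\eqref{eq:count}.

\textit{Markov jump device---}The state $n_t$ moves on a finite graph, in which
parallel channels are allowed. The directed edge $e$ leads from $\src(e)$ to
$\tgt(e)$ and has reverse $-e$. We split its log-rate into even and odd parts,
\begin{align}
 \ln W_e(t;\bm\theta,\bm x)=-B_e+S_e/2,
 \label{eq:rates}
\end{align}
with $B_{-e}=B_e$ and $S_{-e}=-S_e$. The preparation $\bm p(0)$ is arbitrary but
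independent of the controls. In terms of the flux $j_e=W_ep_{\src(e)}$, the net
current is $J_e=j_e-j_{-e}$ and the traffic is $a_e=j_e+j_{-e}$. The master
equation reads
\begin{align}
 \dot p_n=\sum_{e:\,\tgt(e)=n}J_e .
 \label{eq:master}
\end{align}

Let $k_e(t)$ count the jumps along $e$, so that $\E[\dd k_e]=j_e\dd t$. All time
integrals run over $[0,T]$. The observable is
\begin{align}
 \mathcal Q=g(n_T)+\int o_{n_t}(t)\,\dd t+\sum_e\int v_e(t)\,\dd k_e ,
 \label{eq:observable}
\end{align}
with weights that do not depend on $\bm\theta$. It is a \textit{state and
net-current observable} if $v_{-e}=-v_e$. In that case its mean involves only
probabilities and net currents:
\begin{align}
 q=\sum_ng(n)p_n(T)+\int\Big(\sum_no_np_n+\sum_{e>0}v_eJ_e\Big)\dd t ,
 \label{eq:mean}
\end{align}
where $e>0$ selects one direction of each channel.

We make explicit the regularity left implicit in Ref.~\cite{source}. The weights
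are bounded and measurable in time. The rates are measurable in time and
differentiable in $\bm\theta$. Both $W_e$ and
$\bm U_e\equiv\nabla_{\bm\theta}\ln W_e$ are bounded on $[0,T]$, locally
uniformly in $\bm\theta$.

The entropy production, activity, and Fisher matrix are
\begin{gather}
 \Sigma=\int\sum_{e>0}J_e\ln\frac{j_e}{j_{-e}}\,\dd t,\qquad
 A=\int\sum_{e>0}a_e\,\dd t,\nonumber\\
 I=\int\sum_ej_e\bm U_e\bm U_e^\intercal\,\dd t .
\end{gather}
The dynamical variance is the total variance minus the initial variability. By
the law of total variance,
\begin{align}
 V\equiv\Var\mathcal Q-\Var\E[\mathcal Q|n_0]
 =\E\big[(\mathcal Q-\E[\mathcal Q|n_0])^2\big].
 \label{eq:V}
\end{align}

\textit{Bounds for general control---}Let $I_{\max}$ be the supremum of the
largest eigenvalue of $I$. Let $U_B$ and $U_S$ be the suprema of
$\|\nabla_{\bm\theta}B_e\|_2$ and $\|\nabla_{\bm\theta}S_e\|_2$ over edges,
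times, controls, and inputs. Define
\begin{subequations}
\begin{align}
 \Gamma_{\rm F}&=\sqrt{V_{\max}I_{\max}},\\
 \Gamma_{\rm th}&=\sqrt{V_{\max}}
 \Big[U_B\sqrt{\Sigma_{\max}/2}+\tfrac12U_S\sqrt{A_{\max}}\Big].
\end{align}
\end{subequations}
The full result to be proved, Eqs.~(25) and (26) of Ref.~\cite{source}, is the
following. \emph{Equations~\eqref{eq:main} hold with $\Gamma=\Gamma_{\rm F}$ for
every observable~\eqref{eq:observable}, and with
$\Gamma=\min\{\Gamma_{\rm F},\Gamma_{\rm th}\}$ for every state and net-current
observable.} Equation~\eqref{eq:kinetic} then follows from $U_S=0$ and
$V\le\Var\mathcal Q$.

An infinite $\Gamma$ asserts nothing, so it suffices to establish
Eq.~\eqref{eq:goal} for each constant when it is finite. From now on
$\bm\theta$, $\bm x$, and $\bm u$ are fixed.

\textit{Fisher bound from the trajectory weight---}For any bounded measurable
function $h_e(t)$ of edge and time, set
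\begin{align}
 Z_h&=\sum_e\int h_e\,\big(\dd k_e-W_e\delta_{n_t,\src(e)}\dd t\big),\\
 \|h\|^2&=\int\sum_ej_eh_e^2\,\dd t,\qquad R[h]=\E[\mathcal QZ_h].
\end{align}
Note that $R$ is linear in $h$. A trajectory, specified by its initial state,
edges, and jump times, has density
\begin{align}
 \mathcal P=p_{n_0}(0)\exp\sum_e\int
 \big(\ln W_e\,\dd k_e-W_e\delta_{n_t,\src(e)}\dd t\big).
 \label{eq:weight}
\end{align}
We deform the rates in two ways. One is the actual retuning
$\bm\theta\to\bm\theta+\epsilon\bm u$, for which we put
$h_e=\bm u\cdot\bm U_e$. The other is a virtual change
$W_e\to W_e(1+\epsilon h_e)$, with any $h$ and small $|\epsilon|$. In both cases
$\partial_\epsilon\mathcal P=\mathcal PZ_h$ at $\epsilon=0$. This gives the
familiar formula~\cite{baiesi}
\begin{align}
 \partial_\epsilon\E^\epsilon[F]\big|_{\epsilon=0}=\E[FZ_h]
 \label{eq:derivative}
\end{align}
for any fixed trajectory function $F$ that grows at most linearly with the number
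of jumps. (Appendix~\ref{em:domination} checks dominated convergence.) We apply
it to three functions.

(i) Taking $F=\mathcal Q$ shows that $R[h]$ is the response of $q$ to either
deformation.

(ii) If $F$ depends only on $n_0$, its mean does not depend on the rates, so
$\E[FZ_h]=0$.

(iii) For $F=Z_h$, the virtual change gives
\begin{align}
 \E^\epsilon[Z_h]=\epsilon\int\sum_eW_e\,p^\epsilon_{\src(e)}h_e^2\,\dd t .
\end{align}
Since $\bm p^\epsilon\to\bm p$ as $\epsilon\to0$, we get $\E[Z_h^2]=\|h\|^2$.

By (ii), $R[h]=\E[(\mathcal Q-\E[\mathcal Q|n_0])Z_h]$. The Cauchy--Schwarz
inequality, (iii), and Eq.~\eqref{eq:V} now yield the Cram\'er--Rao inequality in
the form
\begin{align}
 |R[h]|\le\sqrt V\,\|h\|\qquad\text{for every }h.
 \label{eq:CR}
\end{align}
For the actual retuning, $R[h]=\bm u\cdot\nabla_{\bm\theta}q$ and
$\|h\|^2=\bm u^\intercal I\bm u\le I_{\max}$. Hence Eq.~\eqref{eq:goal} holds
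with $\Gamma_{\rm F}$.

\textit{Thermodynamic bound from idle traffic---}Now let $v_{-e}=-v_e$. Call a
bounded function $c_e(t)$ \textit{idle} if $j_ec_e=j_{-e}c_{-e}$ for all edges
and times. Evaluated on the unperturbed probabilities $\bm p(t)$, the rates
$W_e(1+\epsilon c_e)$ carry the net currents
\begin{align}
 j_e(1+\epsilon c_e)-j_{-e}(1+\epsilon c_{-e})=J_e .
\end{align}
Thus $\bm p(t)$ also solves the perturbed master equation~\eqref{eq:master}. By
uniqueness, neither the probabilities nor the net currents depend on $\epsilon$.
The mean~\eqref{eq:mean} is then constant too, and (i) gives
\begin{align}
 R[c]=0\qquad\text{for idle }c .
 \label{eq:idle}
\end{align}

By Eq.~\eqref{eq:rates}, the actual retuning has $h_e=-\beta_e+\sigma_e/2$, where
$\beta_e=\bm u\cdot\nabla_{\bm\theta}B_e=\beta_{-e}$ and
$\sigma_e=\bm u\cdot\nabla_{\bm\theta}S_e$. Replace it by
\begin{align}
 \tilde h_e=-\beta_e\rho_e+\sigma_e/2,\qquad \rho_e=J_e/a_e\in[-1,1],
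 \label{eq:replacement}
\end{align}
reading fractions as zero where $a_e=0$. The difference is idle, because
\begin{align}
 j_e(\tilde h_e-h_e)=2\beta_e\,j_ej_{-e}/a_e
\end{align}
is unchanged by $e\to-e$. Therefore $R[h]=R[\tilde h]$. Applying
Eq.~\eqref{eq:CR} to $\tilde h$ and using the triangle inequality, we obtain
\begin{align}
 |\bm u\cdot\nabla_{\bm\theta}q|\le\sqrt V\,\|\tilde h\|
 \le\sqrt V\Big(U_B\|\rho\|+\tfrac12U_S\|1\|\Big).
\end{align}
Here $\|1\|^2=A$. Moreover, $\rho_e=\tanh[\frac12\ln(j_e/j_{-e})]$ and
$|\tanh z|\le|z|$, so
\begin{align}
 a_e\rho_e^2=J_e\rho_e\le\tfrac12J_e\ln(j_e/j_{-e}).
 \label{eq:tanh}
\end{align}
(The right side is $+\infty$ if exactly one flux vanishes, and both sides are
zero if both do.) Summing over $e>0$ and integrating gives
$\|\rho\|^2\le\Sigma/2$. Hence Eq.~\eqref{eq:goal} holds with $\Gamma_{\rm th}$,
and the proof is complete.

\textit{Application: the two-state switch---}The replacement~\eqref{eq:replacement}
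is easy to see in the switch of Ref.~\cite{source}. Its two channels have rates
$W_{\pm1}=ke^{\theta\pm fx/2}$ and $W_{\pm2}=ke^{-\theta\mp fx/2}$, where $+$
means $0\to1$, $x=\pm1$, and $f>0$. The preparation is uniform and
$\mathcal Q=n_T$.

At $\theta=0$ the total rate in either direction is $\lambda/2$, with
$\lambda=4k\cosh(f/2)$, so the preparation is stationary. We have
$\beta_2=-\beta_1=1$ and $\rho_{+1}=-\rho_{+2}=\tanh(fx/2)$. Consequently
$\tilde h_{\pm e}=\pm\tanh(fx/2)$ on both channels. Up to idle traffic, moving
the two barriers oppositely amounts to shifting one energy level. The virtual
change keeps the relaxation rate $\lambda$ and moves the stationary occupation by
$\frac\epsilon2\tanh(fx/2)$, so
\begin{align}
 \partial_\theta q=\tfrac12\tanh(fx/2)\,(1-e^{-\lambda T}),
\end{align}
in agreement with Eq.~(28) of Ref.~\cite{source}. With
$V=(1-e^{-2\lambda T})/4$ and $\Sigma=\frac12\lambda Tf\tanh(f/2)$, we find
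\begin{align}
 \frac{(\partial_\theta q)^2}{V\Sigma/2}
 =\frac{\tanh(\lambda T/2)}{\lambda T/2}\cdot\frac{\tanh(f/2)}{f/2}.
\end{align}
The first factor is the loss in Eq.~\eqref{eq:CR}, and the second is the loss in
Eq.~\eqref{eq:tanh}. Both tend to one for a short, weakly driven run.

\textit{Conclusions---}The Fisher and thermodynamic limits on the number of tasks
come from one inequality, Eq.~\eqref{eq:CR}, used before and after idle traffic
is removed. The proof needs no backward equation, variance identity, response
kernel, or spectral decomposition. It also explains why barriers are paid for by
dissipation: apart from idle traffic, a barrier change is a force change reduced
by the factor $J_e/a_e$. At equilibrium this factor vanishes and the whole change
is idle.

\begin{thebibliography}{99}
\bibitem{borders} W. A. Borders \emph{et al.}, Nature \textbf{573}, 390 (2019).
\bibitem{pandi} A. Pandi \emph{et al.}, Nat. Commun. \textbf{10}, 3880 (2019).
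\bibitem{floyd} C. Floyd, A. R. Dinner, A. Murugan, and S. Vaikuntanathan,
 Nat. Commun. \textbf{16}, 7184 (2025).
\bibitem{hasegawa} Y. Hasegawa, Thermodynamics of classifiers, arXiv:2605.24365.
\bibitem{source} T. Aslyamov and M. Esposito, Physical limits to stochastic
 classifiers, arXiv:2610.20481.
\bibitem{ptaszynski} K. Ptaszy\'nski, T. Aslyamov, and M. Esposito,
 Phys. Rev. Lett. \textbf{133}, 227101 (2024).
\bibitem{staticfrr} T. Aslyamov, K. Ptaszy\'nski, and M. Esposito,
 Phys. Rev. Lett. \textbf{134}, 157101 (2025).
\bibitem{dfrr} T. Aslyamov and M. Esposito, Dynamical fluctuation-response
 relations, arXiv:2604.24626.
\bibitem{vu} T. Van Vu, V. T. Vo, R. Bao, and K. Saito, Exact finite-time
 fluctuation-response relations for Markov processes: A martingale framework,
 arXiv:2611.26267.
\bibitem{hasegawavu} Y. Hasegawa and T. Van Vu, Phys. Rev. E \textbf{99},
 062126 (2019).
\bibitem{dechant} A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. U.S.A.
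 \textbf{117}, 6430 (2020).
\bibitem{zheng} J. Zheng and Z. Lu, Phys. Rev. E \textbf{112}, L012103 (2025).
\bibitem{koyuk} T. Koyuk and U. Seifert, Phys. Rev. Lett. \textbf{125},
 260604 (2020).
\bibitem{shiraishi} N. Shiraishi, J. Stat. Phys. \textbf{185}, 19 (2021).
\bibitem{vo} V. T. Vo, T. Van Vu, and Y. Hasegawa, J. Phys. A \textbf{55},
 405004 (2022).
\bibitem{kwon} E. Kwon, H.-M. Chun, H. Park, and J. S. Lee, Phys. Rev. Lett.
 \textbf{135}, 097101 (2025); preprint of November 2024, arXiv:2411.18108.
\bibitem{yang} Y.-J. Yang and K. A. Dill, Fluctuation-response design rules for
 nonequilibrium flows, arXiv:2602.10957.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}
 (Cambridge University Press, 2018).
\bibitem{baiesi} M. Baiesi, C. Maes, and B. Wynants, Phys. Rev. Lett.
 \textbf{103}, 010602 (2009).
\end{thebibliography}

\section*{End Matter}
\appendix
\setcounter{secnumdepth}{2}

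\section{Differentiation under the trajectory average}
\label{em:domination}

For either deformation there is a constant $C$ such that, for all small
$|\epsilon|$, a trajectory with $m$ jumps satisfies
\begin{align}
 \mathcal P^\epsilon\le C^m,\quad
 |\partial_\epsilon\mathcal P^\epsilon|\le C(1+m)\mathcal P^\epsilon,\quad
 |F|\le C(1+m).
\end{align}
The first two bounds are read off from Eq.~\eqref{eq:weight}. With $N_s$ states
and $N_e$ directed edges, the $m$-jump trajectories have total volume at most
$N_s(N_eT)^m/m!$. The series $\sum_m(1+m)^2(CN_eT)^m/m!$ converges, so dominated
convergence proves Eq.~\eqref{eq:derivative}. The choice $F=\delta_{n_t,n}$ also
gives the limit $p_n^\epsilon(t)\to p_n(t)$ used in (iii).

\section{Control-dependent weights and transient bound}
\label{em:extensions}

The End Matter of Ref.~\cite{source} contains two supplements to the main result.
Neither is used above, and both follow from the same argument.

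\textit{Control-dependent weights---}Let $g$, $o$, and $v$ be differentiable in
$\bm\theta$, with values and gradients bounded in the same sense as the rates.
The product rule, under the same domination, gives
\begin{align}
 \bm u\cdot\nabla_{\bm\theta}q=\bm u\cdot\bm D+R[h],\qquad
 \bm D=\E[\nabla_{\bm\theta}\mathcal Q],
\end{align}
where $R$ is evaluated with the weights frozen. Our estimates of $R[h]$ still
apply. Equations~\eqref{eq:main} therefore hold after adding
$\sup_{\bm\theta,\bm x}\|\bm D\|_2$ to $\Gamma$.

\textit{Transient bound---}The constant $\Gamma_{\rm tr}$ of Ref.~\cite{source}
is defined through conditional means, so we introduce them here. Given $n_t=n$,
let $M_n(t)$ and $Q_n(t)$ be the means of the parts of $\mathcal Q$ collected
before and after $t$, the latter including $g$. The weight~\eqref{eq:weight}
factorizes at time $t$, which gives
\begin{align}
 \E[\mathcal Q\,\dd k_e]&=j_e\,(M_{\src(e)}+v_e+Q_{\tgt(e)})\,\dd t,\\
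 \E[\mathcal Q\,W_e\delta_{n_t,\src(e)}]&=j_e\,(M_{\src(e)}+Q_{\src(e)}).
\end{align}
Subtracting recovers the response formula of Ref.~\cite{dfrr},
$R[h]=\int\sum_ej_e\varphi_eh_e\,\dd t$, with
$\varphi_e=v_e+Q_{\tgt(e)}-Q_{\src(e)}$.

Let $v_{-e}=-v_e$ and put $\nu_T=\sum_ej_e\varphi_e^2$. Write $\dot\Sigma$ and
$\dot A$ for the integrands of $\Sigma$ and $A$. Equation~\eqref{eq:tanh} and
$|\rho_e|\le1$ imply $\sum_ej_e\rho_e^2\le\min\{\dot\Sigma/2,\dot A\}$. For the
actual retuning, we use $R[h]=R[\tilde h]$ and apply the Cauchy--Schwarz and
triangle inequalities at each time:
\begin{align}
 |R[h]|\le\int\!\sqrt{\nu_T}\,
 \Big[U_B\sqrt{\min\{\dot\Sigma/2,\dot A\}}
      +\tfrac12U_S\sqrt{\dot A}\Big]\dd t .
\end{align}
The supremum of the right side over $\Theta\times X$ is $\Gamma_{\rm tr}$, so
Eqs.~\eqref{eq:main} hold with this constant as well.

\end{document}
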